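# Learning DNF from a Random Walk Without Seeing the Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A random walk oracle reports the coordinate it has updated, the new input, and the new label. We ask whether the learner needs the inputs at all, and show that the answer depends on the bias of the walk. In the product random walk model of Jackson and Wimmer, with unknown biases bounded away from 0 and 1, an $s$-term DNF formula can be learned from the updated coordinates and the labels alone in time $\mathrm{poly}(n)\cdot(s/\epsilon)^{O(\log^*(s/\epsilon))}$. The time is polynomial for randomly perturbed biases. Juntas can be learned properly and agnostically from the same information. For the uniform walk, in contrast, decision trees of linear size require $2^{\Omega(n/\log n)}$ steps, even up to negation of variables. For a wide range of small biases $\beta$, the complexity of learning DNF is $s^{\Theta(\log(1/\beta))}$. Thresholds of parities require exponentially many steps even at a constant positive bias.

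**Keywords:** computational learning theory, random walks, product distributions, DNF learning, hidden inputs

## 1. Introduction

Bshouty et al. (2005) proved that a passive learner who watches a labeled uniform random walk on the Boolean cube can learn DNF in polynomial time. Jackson and Wimmer (2014) introduced the product random walk, whose stationary distribution has biased bits. They extended the DNF result to this walk and gave a proper agnostic learner for juntas.

Both papers use the Bounded Sieve of Bshouty and Feldman (2002) to locate the heavy Fourier coefficients of low degree. The statistics that steer their search have a curious property: they depend only on the labels and on which coordinates were updated. The inputs are consulted to estimate individual coefficients and to build the hypothesis. This suggests deleting the inputs from the oracle's output and asking what can still be learned.

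**Definition 1** *Let $\mathcal D_\mu$ be the product distribution on $\{-1,1\}^n$ with $\mathbf E[x_i]=\mu_i$. The* blind random walk oracle *for $f$ draws a hidden state $x\sim\mathcal D_\mu$ and returns $f(x)$. At each later step it does the following.*

1. *It chooses $i\in[n]$ uniformly.*
2. *It replaces $x_i$ by an independent bit with mean $\mu_i$.*
3. *It returns $\langle i,f(x)\rangle$.*

The learner never sees a bit of $x$, and it is not told whether an update changed the bit. Its task is the usual one: to output $h$ with $\Pr_{x\sim\mathcal D_\mu}[h(x)\ne f(x)]\le\epsilon$.

Pairs of labels reveal the squares of Fourier coefficients, so the difficulty lies in the signs. When $\mu=0$, some signs cannot be determined, because negating a variable of $f$ does not change the distribution of the oracle's output. A bias removes this symmetry. It is less clear that it makes the signs accessible, since the learner has no example against which to check a guess.

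The closest earlier work concerns *scenery reconstruction*, in which only the labels are observed. Matzinger and Lember (2006) and Finucane et al. (2014) gave Fourier conditions under which a walk on a finite abelian group determines a labeling up to symmetry. Gross and Grupel (2019) showed that reconstruction on the cube is impossible in general. These results concern identifiability, and do not give algorithms that are efficient in the dimension. Our use of products of several labels is related to that work and to bispectrum inversion (Bendory et al., 2018). The random walk learners for DNF and juntas that we know of, including the recent one of Cornacchia et al. (2026), all read the inputs.

### 1.1 Our Results

Let $0<\beta,c\le 1/2$. We call $\mu$ *$(\beta,c)$-biased* if $\beta\le\mu_i\le1-c$ for every $i$. Positivity is a naming convention: the more frequent value of each bit is called 1. Our algorithms are given $\beta$ and $c$, but not $\mu$.

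Define
$$t_1=1/\beta,\qquad t_{j+1}=2^{t_j},\qquad r(\beta,\ell)=\min\{j:t_j>\ell\}.$$
Then $r(\beta,\ell)\le1+\log^*\ell$. Moreover, $r(\beta,\ell)=O(1)$ whenever $1/\beta$ is at least a fixed iterate of the logarithm of $\ell$.

**Theorem 2** *Fix $c$. For every $(\beta,c)$-biased $\mu$ and $\epsilon\le1/2$, $s$-term DNF formulas can be learned from the blind oracle in time*
$$\mathrm{poly}(n)\cdot(s/\epsilon)^{O(r\log(1/\beta))},\qquad r=r\big(\beta,\lceil(2/c)\ln(16s/\epsilon)\rceil\big).$$

For constant $\beta$ the exponent is $O(\log^*(s/\epsilon))$. We do not know whether it can be made constant for every $\mu$. Section 6 shows that it can for randomly perturbed $\mu$.

For juntas and constant $\beta$, we match the $\mathrm{poly}(n,k^k,\epsilon^{-k},c^{-k})$ bound that Jackson and Wimmer obtain with visible inputs.

**Theorem 3** *For every $(\beta,c)$-biased $\mu$, $k$-juntas can be properly agnostically learned from the blind oracle in time $\mathrm{poly}(n,(k/(\beta c\epsilon))^k)$.*

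In Section 7 we prove three unconditional lower bounds on the number of steps.

1. When $\mu=0$, decision trees with $O(n)$ leaves require $2^{\Omega(n/\log n)}$ steps. This holds even if the hypothesis need only be correct up to negation of variables.
2. When every $\mu_i=\beta$ and $1/s\le\beta\le10^{-6}$, decision trees with $s$ leaves on at most $s$ variables require $s^{\Omega(\log(1/\beta))}$ steps. In this range, the exponent of Theorem 2 is therefore optimal up to the factor $O(r)$. It is optimal up to a constant when, for example, $\beta\le1/\log\log\log s$.
3. When every $\mu_i=\beta\le10^{-3}$, thresholds of parities (TOP) of weight 3 require $2^{\Omega(n)}$ steps.

The algorithms rest on one property of the biased basis: the square of a basis function is spread over many basis functions. Jackson and Wimmer (2014, Claim 24) identify a related smearing as an obstacle to learning parity. Here smearing is what exposes the signs. The main technical step is a combinatorial lemma (Lemma 10) showing that the resulting equations can be solved stably, even though many of them cannot be observed.

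## 2. Preliminaries

Expectations and norms are taken under $\mathcal D_\mu$. Put
$$\sigma_i=\sqrt{1-\mu_i^2},\qquad z_i=(x_i-\mu_i)/\sigma_i,\qquad \phi_S=\prod_{i\in S}z_i.$$
The functions $\phi_S$ form an orthonormal basis, and we write $\widetilde f(S)=\mathbf E[f\phi_S]$. In this section and the next, $f$ may be any function into $[-1,1]$.

If $D_S(\mu)$ is the mixed partial derivative, in the variables of $S$, of the multilinear extension of $f$ at $\mu$, then
$$\widetilde f(S)=D_S(\mu)\prod_{i\in S}\sigma_i,\qquad |D_S(\mu)|\le1.\tag{1}$$

A direct calculation gives
$$z_i^2=1-\kappa_iz_i,\qquad \kappa_i=2\mu_i/\sigma_i.\tag{2}$$
For $(\beta,c)$-biased $\mu$ we have $\sigma_i^2\ge c$ and $2\beta\le\kappa_i\le2/c$. Write $\kappa_S=\prod_{i\in S}\kappa_i$.

We will work with the matrix of multiplication by $f$ and with its diagonal:
$$M(S,T)=\mathbf E[f\phi_S\phi_T],\qquad q(S)=M(S,S).$$
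Thus $M(\emptyset,S)=\widetilde f(S)$, and $|M(S,T)|\le1$ by Cauchy–Schwarz.

For a set function $p$ and sets $S\subseteq T$, define
$$\partial p(S,T)=\sum_{S\subseteq V\subseteq T}(-1)^{|V\setminus S|}p(V).$$
Inclusion–exclusion gives
$$p(T)=\sum_{S\subseteq V\subseteq T}(-1)^{|V\setminus S|}\,\partial p(S,V).\tag{3}$$
By (2), the diagonal of $M$ determines other entries:
$$\partial q(S,T)=\mathbf E\Big[f\phi_S^2\prod_{i\in T\setminus S}(1-z_i^2)\Big]=\kappa_{T\setminus S}\,M(S,T).\tag{4}$$

A blind learner can carry out two basic operations.

- It can *restart* by waiting until every coordinate has been updated, which takes $O(n\log n)$ expected steps. The hidden state is then distributed as $\mathcal D_\mu$, independently of everything before the wait.
- It can take a *$\rho$-step* by waiting for a Poisson number of steps with mean $n\ln(1/\rho)$. The observed set $U$ of updated coordinates contains each $i$ independently with probability $1-\rho$. The new state is the old one with the bits in $U$ resampled.

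All of our estimates are derived from averages of bounded independent samples. By Hoeffding's inequality and a union bound, they are simultaneously accurate with any desired confidence, at a logarithmic cost. We assume from now on that they are accurate.

## 3. Finding the Signs of Heavy Coefficients

Fix a degree bound $\ell\ge1$ and let $r=r(\beta,\ell)$. This section proves a blind version of the Bounded Sieve that also recovers the relevant biases.

**Theorem 4** *Let $\mu$ be $(\beta,c)$-biased and let $0<\tau\le\theta\le1$. In time $\mathrm{poly}(n)\cdot((\beta c)^{-\ell}/\tau)^{O(r)}$, a blind learner can compute:*

1. *a list $\mathcal L$ of sets of size at most $\ell$ that contains every such set with $|\widetilde f(W)|\ge\theta$, and only sets with $|\widetilde f(W)|\ge\theta/2$;*
2. *estimates within $\tau$ of $\widetilde f(W)$ and of $\mu_i$, for all $W\in\mathcal L$ and $i\in W$.*

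### 3.1 Utility Estimates

We first show how to estimate the product of the entries of $M$ along a closed walk from $\emptyset$. The proof extrapolates from accessible noise rates to an inaccessible one, in the spirit of lossy population recovery (Moitra and Saks, 2013).

**Lemma 5** *Given sets $S_1,\dots,S_m$ of size at most $\ell$, a blind learner can estimate*
$$M(\emptyset,S_1)M(S_1,S_2)\cdots M(S_m,\emptyset)$$
*within $\eta\le1$ in time $\mathrm{poly}(n,2^{m\ell},1/\eta)$. For $m=0$ the product is $M(\emptyset,\emptyset)$.*

**Proof** Let $\rho\le1/2$. For a $\rho$-step from $x$ to $y$ with updated set $U$, define
$$w_S(U)=\prod_{i\in S}\frac{\mathbf 1[i\notin U]-\rho}{\rho(1-\rho)}.$$
Then $|w_S(U)|\le\rho^{-|S|}$. Since $\mathbf E[\phi_R(y)\mid x,U]=\mathbf 1[U\cap R=\emptyset]\phi_R(x)$, independence of the coordinates gives
$$\mathbf E[w_S(U)\phi_R(y)\mid x]=\mathbf 1[S\subseteq R]\,\rho^{|R\setminus S|}\phi_R(x).$$

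For complex $\zeta$, let $A_S(\zeta)$ be the linear operator that sends $\phi_R$ to $\mathbf 1[S\subseteq R]\zeta^{|R\setminus S|}\phi_R$. Consider the polynomial
$$F(\zeta)=\mathbf E\big[f\cdot A_{S_1}(\zeta)\big(f\cdot A_{S_2}(\zeta)(\cdots A_{S_m}(\zeta)f)\big)\big].$$
The operator $A_S(0)$ is the projection onto $\phi_S$, so $F(0)$ is the required product. For $|\zeta|\le1$, both $A_S(\zeta)$ and multiplication by $f$ are contractions of $L^2$. Hence $|F|\le1$ on the unit disk, and every coefficient of $F$ has magnitude at most 1.

Restart and take $m$ successive $\rho$-steps, through hidden states $x^0,\dots,x^m$ with updated sets $U_1,\dots,U_m$. By the Markov property,
$$F(\rho)=\mathbf E\Big[f(x^0)\prod_{j=1}^m w_{S_j}(U_j)f(x^j)\Big].\tag{5}$$
The quantity inside the expectation is observed, and its magnitude is at most $\rho^{-m\ell}$.

Let $L=\lceil\log_2(2/\eta)\rceil$, and let $\rho_u=(1+u/L)/48$ for $u=0,\dots,L$. The Lagrange weights for extrapolating from these nodes to 0 are $\lambda_u=\prod_{v\ne u}(L+v)/(v-u)$. They satisfy
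$$\sum_u|\lambda_u|\le\sum_u\frac{(2L)^L}{u!\,(L-u)!}=\frac{(4L)^L}{L!}\le12^L.$$
Extrapolation is exact on the terms of $F$ of degree at most $L$. At each node, the other terms contribute at most $\sum_{j>L}24^{-j}\le24^{-L}$. Therefore
$$\Big|F(0)-\sum_u\lambda_uF(\rho_u)\Big|\le2^{-L}\le\eta/2.$$
It suffices to estimate each $F(\rho_u)$ within $12^{-L}\eta/2$ using (5). ■

The next lemma is the search of Bshouty et al. (2005) and Jackson and Wimmer (2014, Section 8), run without inputs.

**Lemma 6** *A list $\mathcal L$ as in Theorem 4 can be found in time $\mathrm{poly}(n,2^\ell,1/\theta)$. It has at most $4/\theta^2$ members.*

**Proof** Let $\mathcal T(I)=\sum_{R\supseteq I}2^{-|R|}\widetilde f(R)^2$. This equals $2^{-|I|}F(1/2)$ for $m=1$ and $S_1=I$, so it can be estimated by (5). Also $\sum_I\mathcal T(I)=\mathbf E[f^2]\le1$.

Put $a=2^{-\ell}\theta^2$. If $|W|\le\ell$ and $|\widetilde f(W)|\ge\theta$, then $\mathcal T(I)\ge a$ for every $I\subseteq W$. Search upward from $\emptyset$ through sets of size at most $\ell$, adding one element at a time. Estimate $\mathcal T$ within $a/4$, and keep a set only if its estimate is at least $3a/4$. Every such $W$ is kept, and at most $2/a$ sets are kept in all.

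Finally, estimate $\widetilde f(W)^2$ within $\theta^2/4$ for each kept set by Lemma 5, and retain the sets whose estimate is at least $3\theta^2/4$. The size bound follows from Parseval's identity. ■

**Definition 7** *A* $\delta$-route *of length $j$ to $S$ is a sequence $\emptyset=S_0,S_1,\dots,S_j=S$ of sets of size at most $\ell$ such that $|M(S_{i-1},S_i)|\ge\delta$ for every $i$.*

**Lemma 8** *Given a $\delta$-route of length $j$ to $S$ and a set $T$ of size at most $\ell$, a blind learner can estimate $q(S)$ and $|M(S,T)|$ within $\eta\le1$ in time $\mathrm{poly}(n,(2^\ell/\delta)^{j+1},1/\eta)$.*

**Proof** Let $P$ be the product of the entries along the route, so $P^2\ge\delta^{2j}$. Following the route out and back gives a closed walk with product $P^2$. Inserting a step from $S$ to itself gives $P^2q(S)$. Inserting a visit to $T$ instead gives $P^2M(S,T)^2$.

Estimate these three numbers within $\delta^{2j}\eta^2/4$ by Lemma 5. Division gives $q(S)$ and $M(S,T)^2$ within $\eta^2$. The square root of the positive part of the second estimate is within $\eta$ of $|M(S,T)|$. ■

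### 3.2 Intuitive Description

Lemma 8 gives diagonal entries with their signs. If we knew $q(S)$ for every $S\subseteq W$, then (4) would give the sign of $\widetilde f(W)$. But we can measure $q(S)$ only if we have a route to $S$, and a subset of a heavy set may have coefficient zero.

With exact measurements this would not matter. For each $S$, either $\widetilde f(S)\ne0$ and we measure $q(S)$, or $\widetilde f(S)=0$ and (4) expresses $q(S)$ through the values on proper subsets. With estimates, however, errors propagate along all chains of subsets of $W$. There can be $\ell^{\Theta(\ell)}$ chains, so this analysis only gives time $s^{O(\log\log s)}$ for DNF.

We therefore explore routes of length up to $r$. Each pair $(S,T)$ that we examine is useful in one of two ways. If $|M(S,T)|$ is large, it extends a route to $T$. If it is small, then (4) gives a linear constraint on $q$. We will show that the measurements and constraints together determine $q$, with errors amplified by only $(\beta c)^{-O(\ell)}$. Since the cost of a route is exponential in its length, it is essential that very short routes suffice.

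### 3.3 The RECOVER Algorithm

Set $\Gamma=(2^{14}/\beta)^\ell$ and $\Lambda=(2/c)^\ell$.

```
Input: W ⊆ [n] with |W| ≤ ℓ; 0 < η ≤ 1
Output: q' such that |q'(S) − q(S)| ≤ η for all S ⊆ W
 1: δ ← η/(6ΛΓ); place ∅ in layer 0
 2: for j = 1, ..., r do
 3:   for all S in layer j−1 and all T with S ⊊ T ⊆ W do
 4:     estimate |M(S,T)| within δ
 5:     if the estimate is less than 2δ then
 6:       impose the constraint |∂q'(S,T)| ≤ 3δΛ
 7:     else if T is in no layer then
 8:       place T in layer j, extending the route to S
 9: for all S that lie in some layer do
10:   estimate q(S) within δ
11:   constrain q'(S) to be within δ of the estimate
12: return any q' that satisfies all the constraints
```

**Algorithm 1: RECOVER**

The analysis uses two lemmas about an arbitrary real function $p$ on the subsets of $W$.

**Lemma 9** *Let $m,t\ge1$ be real, and let $S\subseteq T$ with $|T\setminus S|\le m$. There are sets $S\subseteq S'\subseteq T'\subseteq T$ such that $|T'\setminus S'|\le m/t$ and*
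$$\min\{|\partial p(S,S')|,\ |p(T')|\}\ge(40t)^{-m}|p(T)|.$$

**Proof** We may assume $p(T)\ne0$. Put $\lambda=1/(10t)$, and choose $T'$ to maximize $\lambda^{|V|}|p(V)|$ over $S\subseteq V\subseteq T$. Let $Q=|p(T')|$. Then $Q\ge\lambda^m|p(T)|$.

For $S\subseteq V\subseteq T'$, maximality gives $|p(V)|\le\lambda^{|T'\setminus V|}Q$. Summing this bound over the sets between $S$ and $V$ gives
$$|\partial p(S,V)|\le\lambda^{|T'\setminus V|}(1+\lambda)^mQ\le\lambda^{|T'\setminus V|}e^{\lambda m}Q.$$

Expand $p(T')$ by (3). For $j\ge1$, at most $(em/j)^j$ terms have $|T'\setminus V|=j$. The terms with $j>m/t=10\lambda m$ therefore have total magnitude at most
$$Q\sum_{j>10\lambda m}\Big(\frac{e\lambda m}{j}\Big)^je^{\lambda m}\le Q\sum_{j\ge1}\Big(\frac{e^{1.1}}{10}\Big)^j<\frac Q2.$$
At most $2^m$ terms remain. One of them, indexed by $S'$, has magnitude at least $2^{-m-1}Q\ge(\lambda/4)^m|p(T)|$. ■

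Shrinking the gap by a factor $t$ costs $(40t)^m$. Once $m$ has become smaller, we can afford an exponentially larger $t$. This is the source of the iterated logarithm.

**Lemma 10** *Let $|W|\le\ell$ and $Q=\max_{S\subseteq W}|p(S)|$. There is a chain $\emptyset=S_0\subsetneq S_1\subsetneq\dots\subsetneq S_j\subseteq W$ with $0\le j\le r$ such that*
$$|p(S_j)|\ge Q/\Gamma\qquad\text{and}\qquad|\partial p(S_{i-1},S_i)|\ge Q/\Gamma\quad(1\le i\le j).$$

**Proof** Let $S_0=\emptyset$, let $T_0$ attain the maximum $Q$, and let $m_0=\ell$. As long as $S_{i-1}\ne T_{i-1}$, apply Lemma 9 with $m=m_{i-1}$ and $t=t_i$ to obtain $S_i\subseteq T_i$, and put $m_i=m_{i-1}/t_i$. We always have $|T_i\setminus S_i|\le m_i$, so $m\ge1$ in each application. Since $t_r>\ell$, we reach $S_j=T_j$ for some $j\le r$.

The base-2 logarithm of the product of all the losses is
$$\sum_{i=1}^jm_{i-1}\log_2(40t_i).$$
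The first term is $\ell\log_2(40/\beta)$. For $i\ge2$ we have $\log_2(40t_i)=\log_240+t_{i-1}\le4t_{i-1}$, because $t_{i-1}\ge2$. So the $i$th term is at most $4m_{i-2}\le4\ell\,2^{-(i-2)}$, and these terms sum to at most $8\ell$. The product of the losses is thus at most $(40\cdot2^8/\beta)^\ell\le\Gamma$. Deleting repeated sets makes the chain strict. ■

**Lemma 11** ***RECOVER** meets its output guarantee and runs in time $\mathrm{poly}(n)\cdot((\beta c)^{-\ell}/\eta)^{O(r)}$.*

**Proof** Every set in layer $j$ comes with a $\delta$-route of length $j$, so Lemma 8 supplies the estimates. There are $O(3^\ell)$ of them. Line 12 solves a linear program with at most $2^\ell$ variables and coefficients in $\{0,\pm1\}$. This proves the time bound.

If line 6 is executed, then $|M(S,T)|\le3\delta$, and so $|\partial q(S,T)|\le3\delta\Lambda$ by (4). Hence $q$ itself is feasible.

Let $q'$ be any solution and put $p=q'-q$. Then $|p(S)|\le2\delta$ for every set in a layer, and $|\partial p(S,T)|\le6\delta\Lambda$ for every pair constrained at line 6. Suppose that $\max|p|>\eta$. Lemma 10 gives a chain along which all the listed quantities exceed $\eta/\Gamma=6\delta\Lambda$.

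We claim that $S_i$ lies in a layer of index at most $i$. This holds for $i=0$. If it holds for $S_{i-1}$, then the algorithm examines the pair $(S_{i-1},S_i)$, because $i\le r$. That pair was not constrained at line 6, so $S_i$ is placed no later than layer $i$.

In particular $S_j$ lies in a layer, so $|p(S_j)|\le2\delta$. This is a contradiction. ■

**Proof of Theorem 4** Find $\mathcal L$ by Lemma 6, and put $\alpha=\tau\theta^2/100$. Fix $W\in\mathcal L$. Both $\emptyset$ and $W$ have $(\theta/2)$-routes of length at most one. Lemma 8 therefore gives, within $\alpha$, the magnitudes of
$$M(\emptyset,W),\qquad M(\emptyset,W\setminus\{i\}),\qquad M(\{i\},W)\qquad(i\in W).$$

Run **RECOVER** on $W$ with $\eta=\alpha\beta^\ell/2$. For $S\subseteq T\subseteq W$ and $d=|T\setminus S|$, the error in $\partial q'(S,T)$ is at most $2^d\eta<(2\beta)^d\alpha$. By (4), $\partial q'(S,T)$ has the sign of $M(S,T)$ whenever $|M(S,T)|\ge\alpha$. Attaching these signs to the estimated magnitudes gives each displayed entry within $3\alpha$. The first entry is $\widetilde f(W)$.

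For $i\in W$, equation (2) gives
$$\kappa_i=\frac{M(\emptyset,W\setminus\{i\})-M(\{i\},W)}{M(\emptyset,W)}.$$
The numerator has magnitude at most 2, and the denominator has magnitude at least $\theta/2$. We thus obtain $\kappa_i$ within $72\alpha/\theta^2\le\tau$. Finally, $\mu_i=\kappa_i/\sqrt{4+\kappa_i^2}$, which is a $\frac12$-Lipschitz function of $\kappa_i$. ■

## 4. DNF Learning

Once Theorem 4 has been applied, we make no further use of the oracle. We first account for the error in the estimated biases.

**Lemma 12** *Apply Theorem 4 with $\tau=c\theta^3/(4\ell)$, and let $J=\bigcup\mathcal L$. Let $v(S)$ be the estimated coefficient for $S\in\mathcal L$, and 0 otherwise. Let $\mu'_i$ be the estimated bias, clipped to $[\beta,1-c]$, for $i\in J$, and let $\mu'_i=\mu_i$ otherwise. Then:*

1. *$\mathcal D_\mu$ and $\mathcal D_{\mu'}$ are within total variation distance $\theta$;*
2. *for every $|S|\le\ell$, $v(S)$ is within $2\theta$ of the coefficient of $f$ at $S$ under $\mathcal D_{\mu'}$;*
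3. *$\sum_Sv(S)^2\le4$.*

**Proof** Since $|J|\le4\ell/\theta^2$, we have $\sum_i|\mu_i-\mu_i'|\le c\theta$. This proves the first claim. By (1), on $[\beta,1-c]^n$ every partial derivative of $\widetilde f(S)$ with respect to a bias has magnitude at most $1/\sqrt c$. So each coefficient moves by at most $\theta$, which proves the second claim. For $S\in\mathcal L$ we have $|v(S)|\le2|\widetilde f(S)|$, and Parseval's identity gives the third. ■

Our hypotheses will depend only on the variables in $J$, so the unknown entries of $\mu'$ are never needed.

Kalai et al. (2009) showed that the heavy low-degree coefficients suffice for learning DNF. We use the construction of Feldman (2012) and include its proof.

**Proof of Theorem 2** Apply Lemma 12 with
$$\ell=\lceil(2/c)\ln(16s/\epsilon)\rceil,\qquad\theta=\frac{\epsilon}{42\,s\,2^\ell}.$$
This takes the time stated in the theorem. We now work under $\mathcal D_{\mu'}$.

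Maintain a function $g:\{-1,1\}^J\to[-1,1]$, initially zero. We can evaluate $g$ and simulate its walk ourselves. By Lemma 6 and direct sampling, we can therefore find a sparse vector $v_g$ that is within $\theta$ of $\widetilde g$ on all sets of size at most $\ell$.

Suppose that $|v(S)-v_g(S)|>4\theta$ for some $S$, necessarily a subset of $J$. Then $\widetilde f(S)-\widetilde g(S)$ has magnitude greater than $\theta$ and a known sign $b$. Replace $g$ by $g+b\theta\phi_S$, clipped to $[-1,1]$. The addition lowers $\|f-g\|_2^2$ by at least $\theta^2$, and clipping cannot raise it. So the process stops within $\theta^{-2}$ rounds, and then $|\widetilde f(S)-\widetilde g(S)|\le7\theta$ for all $|S|\le\ell$.

Let $C_1,\dots,C_s$ be the $\{0,1\}$-valued indicators of the terms of $f$, where $f=1$ means true. At every point,
$$|f-g|\le(f-g)\Big(2\sum_jC_j-1\Big).$$
A term with more than $\ell$ literals has probability at most $(1-c/2)^\ell$. Any other term has at most $2^\ell$ nonzero coefficients, each of degree at most $\ell$ and magnitude at most 1. Hence
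$$\Pr[\operatorname{sgn}g\ne f]\le\mathbf E|f-g|\le4s(1-c/2)^\ell+(2s+1)2^\ell\cdot7\theta\le\frac{3\epsilon}4.$$
Returning to $\mathcal D_\mu$ adds at most $\theta\le\epsilon/4$ to the error. ■

## 5. Agnostic Junta Learning

We follow Gopalan et al. (2008) and Jackson and Wimmer (2014, Section 9), with one change. A blind learner cannot test candidate juntas on examples, so we compare them through their coefficients.

**Proof of Theorem 3** Replace $\beta$ by $\min\{\beta,1/(k+1)\}$, so that $r(\beta,k)=1$. Apply Lemma 12 with $\ell=k$ and $\theta=\epsilon2^{-k-1}$, and work under $\mathcal D_{\mu'}$. For $|K|\le k$, put
$$f_K=\sum_{S\subseteq K}\widetilde f(S)\phi_S=\mathbf E[f\mid x_K],\qquad v_K=\sum_{S\subseteq K}v(S)\phi_S.$$
Then $\|f_K-v_K\|_2\le\epsilon$.

Let $R=\{i:\sum_{S\ni i}v(S)^2\ge\epsilon^2/k\}$. We have $R\subseteq J$, $|R|\le4k^2/\epsilon^2$, and $\|v_K-v_{K\cap R}\|_2\le\epsilon$. By enumeration, find $K^*\subseteq R$ of size at most $k$ that maximizes $\|v_{K^*}\|_1$. Output $h=\operatorname{sgn}v_{K^*}$.

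If $h'$ is any Boolean function of a set $K$ of at most $k$ variables, then
$$\mathbf E[fh]\ge\|v_{K^*}\|_1-\epsilon\ge\|v_{K\cap R}\|_1-\epsilon\ge\|f_K\|_1-3\epsilon\ge\mathbf E[fh']-3\epsilon.$$
Under $\mathcal D_\mu$, the error of $h$ therefore exceeds that of $h'$ by at most $3\epsilon/2+2\theta\le2\epsilon$. Both the sieve and the enumeration meet the time bound. Rescaling $\epsilon$ completes the proof. ■

## 6. Perturbed Biases

Kalai et al. (2009) observed that, after a random perturbation of $\mu$, all subsets of a heavy set are likely to have non-negligible coefficients. For us this means that routes of length one suffice.

**Theorem 13** *Fix $\beta,c,\gamma>0$ and an $s$-term DNF $f$. Let the $\mu_i$ be independent, each uniform on an interval of length $\gamma$ inside $[\beta,1-c]$. With probability at least $1-\nu$ over $\mu$, a blind learner learns $f$ in time $\mathrm{poly}(n,s,1/\epsilon,1/\nu)$.*

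**Proof** Take $\ell$ and $\theta$ as in the proof of Theorem 2. If $X$ is uniform on an interval of length $\gamma$, then $\mathbf E|aX+b|^{-1/2}\le\sqrt{8/\gamma}\,|a|^{-1/2}$. For $i\notin S$, the function $D_S$ is affine in $\mu_i$ with slope $D_{S\cup\{i\}}$. Let $S\subseteq W$ with $|W|\le\ell$. Averaging over the biases in $W\setminus S$ one at a time gives
$$\mathbf E_{\mu_{W\setminus S}}|D_S|^{-1/2}\le(8/\gamma)^{\ell/2}|D_W|^{-1/2}.$$

The event $|D_W|\ge\theta/2$ does not depend on the biases in $W$. Conditioned on it, Markov's inequality shows that $|D_S|<\xi\theta/2$ with probability at most $(8/\gamma)^{\ell/2}\sqrt\xi$. By (1) and Parseval's identity, for each $\mu$ the event holds for at most $4c^{-\ell}\theta^{-2}$ sets $W$. So the expected number of pairs $S\subseteq W$ with $|D_W|\ge\theta/2$ and $|D_S|<\xi\theta/2$ is at most
$$4c^{-\ell}\theta^{-2}\cdot2^\ell(8/\gamma)^{\ell/2}\sqrt\xi.$$
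This is at most $\nu$ for some $\xi$ with $1/\xi=\mathrm{poly}(s,1/\epsilon,1/\nu)$.

If there is no such pair, every subset $S$ of every $W\in\mathcal L$ has $|\widetilde f(S)|\ge c^{\ell/2}\xi\theta/2$. Lemma 8 with $j=1$ then estimates every $q(S)$ in polynomial time. We use these estimates in place of **RECOVER** and leave the rest of the algorithm unchanged. ■

## 7. Negative Results

In this section every $\mu_i$ equals a known $\beta\ge0$, and the learner has unlimited computation. We write $\chi_S(x)=\prod_{i\in S}x_i$.

A *value* is an initial bit or the outcome of an update. It is *current* until its coordinate is next updated. We generate each value in two stages: with probability $\beta$ it is *pinned* to 1, and otherwise it is uniform. Once the update times and the pinned values are fixed, negating any given set of unpinned values preserves the distribution of the walk. Each proof uses this freedom to turn the labels of one target into those of another.

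The first two bounds use targets of the form
$$f_b(a,y)=b_a\,\chi_{S_a}(y).$$
Here $a\in\{-1,1\}^m$ is an *address*, the remaining bits $y$ are *data*, and the signs $b_a$ are independent and uniform. For a fixed hypothesis $h$, the correlation $\mathbf E[hf_b]$ is a linear form in the $b_a$, and the coefficient of $b_a$ has magnitude at most $\Pr[a]$. By Hoeffding's inequality,
$$\Pr_b\big[h\text{ has error at most }1/4\big]\le\exp\Big(-\frac1{8\max_a\Pr[a]}\Big).\tag{6}$$

### 7.1 The Uniform Walk

The following proof adapts the expansion argument behind the resolution width bounds of Ben-Sasson and Wigderson (2001).

**Theorem 14** *Let $\beta=0$. There are a constant $c_0>0$ and a distribution over decision trees with at most $512n$ leaves for which the following holds. With probability $1-o(1)$, a blind learner that takes at most $N=\lfloor2^{c_0n/\log n}\rfloor$ steps outputs a hypothesis whose error exceeds $1/4$ under every negation of its variables.*

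**Proof** Choose $m$ with $8n\le2^m<16n$, and let $n'=n-m$. We first find sets $S_a$ of size at most 5 and an integer $d=\Omega(n)$ such that
$$\Big|\mathop{\triangle}_{a\in O}S_a\Big|\ge|O|\quad\text{for every set $O$ of at most $d$ addresses,}\tag{7}$$
where $\triangle$ denotes symmetric difference.

For each address, draw five data coordinates independently and uniformly. Let $S_a$ consist of those drawn an odd number of times. If (7) fails for a set of size $j$, then fewer than $j$ coordinates occur exactly once among its $5j$ draws. The draws then lie within a set of $3j$ coordinates. The probability that this happens for some set of size $j$ is at most
$$\binom{2^m}{j}\binom{n'}{3j}\Big(\frac{3j}{n'}\Big)^{5j}\le\Big(\frac{9e^42^mj}{n'^2}\Big)^j.$$
This is at most $3^{-j}$ for $j\le d$ if $d/n$ is a small enough constant. Since $\sum_{j\ge1}3^{-j}<1$, suitable sets exist. Each $f_b$ is then a decision tree with at most $32\cdot2^m\le512n$ leaves.

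Let $H=\lfloor dn/(20m)\rfloor$. Call the sequence of updated coordinates *good* if every $H$ consecutive steps update all coordinates and include at most $d/10$ updates of address bits. By a Chernoff bound and a union bound, the sequence fails to be good with probability at most $N(ne^{-H/n}+e^{-d/60})$. This is $o(1)$ for small $c_0$.

Condition on a good sequence and on the addresses $a_0,\dots,a_N$. Write bits additively over $\mathbb F_2$. The label at time $t$ is $b_{a_t}+Y_t$, where $Y_t$ is the sum of the current values of the coordinates in $S_{a_t}$. We regard $Y_t$ as a linear form in all the data values, which are independent and uniform.

Suppose that $\sum_{t\in A}Y_t=0$ as a linear form. Let $O_t$ be the set of addresses that occur an odd number of times among the times $u\in A$ with $u\le t$. We claim that $O_N=\emptyset$. Consider
$$\sum_{u\in A,\ u\le t}Y_u=\sum_{u\in A,\ u>t}Y_u.$$
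A value that appears in this form is current at time $t$, so it was not current at time $t-H$ or earlier. Its coordinate therefore belongs to $S_{a_u}$ for some $t-H<u\le t$. There are at most $5(d/10+1)<d$ such coordinates.

Replacing each value by its coordinate turns the form into $\triangle_{a\in O_t}S_a$. This set thus has fewer than $d$ elements, and (7) gives $|O_t|\ne d$. Since $|O_0|\le1$ and $|O_t|$ changes by at most one per step, we have $|O_N|<d$. At $t=N$ the form is zero, so (7) gives $O_N=\emptyset$, as claimed.

It follows that the vector $(b_{a_t})_t$ is orthogonal to every linear dependency among the $Y_t$. It therefore lies in the image of the linear map $(Y_t)_t$. The label vector is uniform on that image whatever $b$ is, so the hypothesis is independent of $b$. By (6) and a union bound over the $2^n$ negations, it succeeds with probability at most $2^ne^{-n}$. ■

### 7.2 Small Bias

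**Theorem 15** *Let $s=4^k$, $n=k+k2^k$, and $1/s\le\beta\le10^{-6}$. There is a distribution over decision trees with $s$ leaves on which a blind learner that takes at most $s^{\frac14\log_2(1/\beta)}$ steps achieves error at most $1/4$ with probability $o(1)$ as $k\to\infty$.*

**Proof** Use $f_b$ with $m=k$ and pairwise disjoint sets $S_a$ of size $k$. The number of steps is at most $N=\lfloor\beta^{-k/2}\rfloor$. Run the walk in continuous time, updating each coordinate at rate 1, and give the learner the output on $[0,N]$. With probability $1-o(1)$ this includes the first $N$ steps.

Divide time into unit *slots*, and put $G=2k^2$. For an address $a$, list the slots during which it is visited. Cut the list wherever two successive slot numbers differ by more than $G$, and call the pieces the *clusters* of $a$. Consider two events:

1. Every data coordinate is updated in every $G$ consecutive slots.
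2. For every cluster of every address $a$, some $i\in S_a$ has no pinned value current during the slots of that cluster.

Condition on the address trajectory, the update times, and the set of pinned values, and suppose that both events hold. Fix $a$. In each cluster of $a$, take the coordinate from event 2 and negate all of its values that are current during the cluster's slots. By event 1, different clusters of $a$ share no value. Since the sets $S_a$ are disjoint, this negates the label exactly when the address is $a$. Changing $b_a$ therefore does not change the distribution of the labels. So the hypothesis is independent of $b$, and (6) applies.

It remains to show that both events are likely. Event 1 fails with probability at most $Nne^{-G}=o(1)$, because $N\le2^{k^2}$.

For event 2, condition on the past through slot $w$. At any time in slot $w+2$ or later, the address bits agree with $a$ independently, each with probability at most
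$$e^{-1}+(1-e^{-1})(1+\beta)/2\le3/4.$$
A visit to $a$ during such a slot requires either starting there or entering by an update. Its probability is at most $\pi=(3/4)^k+k(3/4)^{k-1}$. For large $k$ we have $2G\pi\le e^{-k/4}$.

Successive odd-numbered members of a cluster are between 2 and $2G$ slots apart. By a union bound over their positions, a given slot begins a cluster of $a$ with $j$ members with probability at most
$$(2G\pi)^{\lfloor(j-1)/2\rfloor}\le e^{-k(j-2)/8}.$$
A data coordinate has a pinned value current during $j$ given slots with probability at most $2\beta j$. This is independent of the addresses and of the other coordinates. So event 2 fails with probability at most
$$2^kN\sum_{j\ge1}(2\beta j)^ke^{-k(j-2)/8}\le N\Big(4\beta\sum_{j\ge1}je^{-(j-2)/8}\Big)^k\le N(330\beta)^k\le3^{-k}.\qquad■$$

### 7.3 Thresholds of Parities

With visible inputs, Jackson and Wimmer learn TOP from the uniform walk in quasi-polynomial time. No such result holds for a blind learner, even with a small constant bias.

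**Theorem 16** *Let $0\le\beta\le10^{-3}$, and split $[n]$ into halves $A$ and $B$. Let $f_\pm=\operatorname{sgn}(1-\chi_B\pm\chi_A)$. The outputs of $N$ steps of the blind oracle for $f_+$ and for $f_-$ are within total variation distance $(N+1)2^{-\Omega(n)}$. Consequently, learning TOP of weight 3 to error less than $1/4$ with probability $2/3$ requires $2^{\Omega(n)}$ steps.*

**Proof** Call a time *masked* if $\chi_B=-1$ at that time. The label is 1 at masked times and $\pm\chi_A$ at all other times.

Define sets $Z_t\subseteq A$ as follows. The set $Z_0$ consists of the coordinates whose initial values are unpinned. Suppose that step $t$ updates $i\in A$.

- If the new value is pinned, remove $i$.
- If the new value is unpinned, time $t-1$ is masked, and step $t-1$ updated a member of $Z_{t-2}$, add $i$.

In all other cases $Z_t=Z_{t-1}$. These sets do not depend on the outcomes of the unpinned values in $A$.

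We claim that each $i\in Z_t$ has a *witness*. This is a set of unpinned values in $A$, created by time $t$, with two properties: exactly one member is current at each unmasked time up to $t$, and the only member current at time $t$ is the value of $i$.

For $t=0$, take the initial value of $i$. If $i$ remains in the set, keep its witness, adding the new value if $i$ was updated. If $i$ enters at step $t$, take the witness at time $t-2$ of the coordinate updated at step $t-1$, and add the new value of $i$. No member is current at time $t-1$, but that time is masked. This proves the claim.

Negating a witness exchanges the labels of $f_+$ and $f_-$. The total variation distance is therefore at most $\Pr[Z_N=\emptyset]$.

Increase $N$ to a multiple of three, and group the steps in rounds of three. Let $I$ and $I'$ be the sizes of $Z$ before and after a round. Suppose that $u=I/n\le1/4$. The size increases by one if the three steps successively:

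1. update a coordinate of $B$ so that $\chi_B=-1$;
2. give a member of $Z$ an unpinned value;
3. give a member of $A\setminus Z$ an unpinned value.

Given the past, this has probability at least $u(1-\beta)^3/16\ge u/20$. The size decreases only if one of the original members receives a pinned value. This has probability at most $3u\beta$, and the decrease is at most three. Hence
$$\mathbf E[2^{-I'}\mid\text{past}]\le2^{-I}(1-u/40+21u\beta)\le2^{-I}.$$
If instead $I>n/4$, then $2^{-I'}\le2^{3-n/4}$. Summing over the rounds gives
$$\Pr[Z_N=\emptyset]\le\mathbf E\big[2^{-|Z_N|}\big]\le\Big(\frac{1+\beta}2\Big)^{n/2}+N2^{3-n/4}.$$

Finally, $f_+$ and $f_-$ disagree with probability $\Pr[\chi_B=1]\ge1/2$. No hypothesis has error less than $1/4$ for both. ■

## 8. Further Work

The remaining gap for DNF is the factor $r$ in Theorem 2. A version of Lemma 10 with chains of constant length and loss $2^{O(\ell)}$ would give polynomial time for every constant bias. We do not know whether such a lemma is true. Two other questions are whether Theorem 16 extends to every constant bias, and whether the dependence on $c$ can be removed from Theorem 2.
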